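# Estimating Model Performance When the Shifted Features Keep Changing

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Sparse Joint Shift (SJS), the label and $m$ unknown features out of $d$ may shift together. If a model's conditional confusion matrices are invertible, its accuracy after one such shift can be estimated without labels. We ask how far this extends to a stream of $T$ unlabeled batches of size $b$, each with its own shift, when only the average accuracy is wanted. We assume discrete features, a known source, bounded importance weights and well-conditioned confusion matrices. Let $H=m\log(ed/m)$. Whenever $d/m$ exceeds an absolute constant, we construct a source on which every estimator has error at least of order

$$\min\Big\{1,\ \frac Hb+\frac{H}{\sqrt{b\,(H+\log T)}}\Big\}.$$

Thus a fixed batch size leaves an error that no length of stream removes. We give an estimator attaining this rate when the number of weights describing one shift is $O(H)$. This covers fixed sparsity, alphabet size and number of classes as $d$ grows. We also prove a dichotomy for each fixed source and model: the optimal error is either $O(1/\sqrt{bT})$, as under label shift, or of exact order $1/b+1/\sqrt{b\log(eT)}$.

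## 1 Introduction

A deployed machine learning model receives data from many days, sites and customers, and labels for these data are rarely available. Chen, Zaharia and Zou [1] introduced Sparse Joint Shift (SJS) to evaluate a model in this situation. SJS lets the label and a few unknown features change jointly. They proved that one such shift is identifiable under a linear independence condition, and gave a consistent estimator for discrete features. They named changing data streams as a limitation of their work and asked for an online algorithm.

Label shift suggests that this should be possible. There, each unlabeled point gives an unbiased estimate of the current accuracy [4, 5]. The errors cancel over time, so the average accuracy of $T$ batches of size $b$ can be estimated to within $O(1/\sqrt{bT})$, however the class proportions move.

We show that SJS admits no such guarantee, and we determine what is possible instead. Every shift in our streams is identifiable and well conditioned. The difficulty is that the set of shifted features is both unknown and changing.

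**When monitoring fails: a motivating example.** Let $x$ consist of six uniform bits, and let $y\in\{0,1\}$ have conditional mean $\eta(x)=\frac16\sum_i x_i$. The model $f(x)=\mathbb 1\{\sum_i x_i\ge4\}$ is Bayes optimal, with accuracy $42/64$. Given any two features, $f$ and $y$ are strictly positively correlated. Hence every 1-SJS of this source is identifiable by [1].

Now reweight the source by $1+y-x_i$, drawing a fresh uniform index $i$ for each arriving point. Each reweighting is a 1-SJS. The average weight is $1+y-\eta(x)$, which has conditional mean 1 given $x$. So the unlabeled stream has exactly the law it would have with no shift. Yet accuracy changes by $\mathbb E[\eta(1-\eta)(2f-1)]=-5/64$, falling from about 66% to about 58%.

Here the batch size is one. One might hope that a modest batch size removes the problem, and our results show that it does not. **Our contributions are:**

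1. We prove a lower bound for all $b$, $T$ and $m$, provided $d\ge C_0m$. For $b$ below a constant multiple of $m\log(ed/m)$, harmless covariate shifts and harmful joint shifts can produce identically distributed infinite streams (Theorem 1).
2. We show that each fixed well-conditioned discrete source falls into one of two regimes, and that a linear system decides which (Theorem 2).
3. We give an estimator that processes each batch once, for a known source and bounded weights. It matches the lower bound in $d$, $b$ and $T$ when the sparsity, alphabet size and number of classes are fixed (Theorem 3 and Corollary 4).

**Related Work.**

**Sparse joint shift:** The guarantees of [1] concern a single target distribution. So do the identifiability results of Tasche [2], who extends SJS to general σ-algebras. Amoukou et al. [3] compare performance estimators under SJS empirically. To our knowledge, no minimax rate was known for streams whose shifted features change from batch to batch.

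**Online label shift:** Unbiased confusion matrix estimates [4] underlie online adaptation without labels [5, 6]. Theorem 2 identifies the sources for which an unbiased estimate from one point remains available under SJS.

**Functional estimation:** Cai and Low [7] and Juditsky and Nemirovski [8] estimate a linear functional of one parameter in a union of convex sets. Our single-batch estimator uses the max–min rule of [8]. The rates $1/b$ and $1/\sqrt{b\log T}$ are known for learning the distribution of the biases of $T$ coins from $b$ tosses each [9, 10, 11]. Our functional is linear on each piece of the model, and the main issue is the sharp dependence on the number of pieces. We borrow moment matching priors from [12], local polynomial estimation from [13], and small-bias sets from [15]. Lemma 9 is a version of the Newman–Shapiro theorem [14] for unions of subspaces, with a coefficient bound free of the ambient dimension.

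## 2 Preliminaries and Problem Statement

**Prediction tasks and ML models.** Features are $x\in[v]^d$, labels are $y\in[L]$, and $f:[v]^d\to[L]$ is a fixed model. Performance is measured by $\ell(x,y)=\mathbb 1\{f(x)=y\}$. The source distribution $p_s$ is known, which only strengthens a lower bound. Fix $1\le m\le d/2$ and $M\ge2$.

**Sparse joint shift.** A target $q$ is *admissible* if $q(x,y)=w(x_I,y)\,p_s(x,y)$ for some $I\subset[d]$ with $|I|=m$ and some $0\le w\le M$. These are the $m$-SJS targets of [1] with bounded weights. If $w$ does not depend on $y$, then $q$ is a *sparse covariate shift*. The performance shift is $\Delta(q)=\mathbb E_q\ell-\mathbb E_s\ell$.

We use a quantitative form of the linear independence condition in [1, Theorem 3].

**Definition 1.** The pair $(p_s,f)$ is *$\sigma$-separated*, for $\sigma>0$, if the following holds for every $K\subset[d]$ with $|K|\le2m$ and every value of $x_K$ of positive probability. All labels have positive conditional probability, and the confusion matrix $\mathbf C_{a,y}=p_s(f(x)=a\mid x_K,y)$ satisfies $\|\mathbf Cu\|_1\ge\sigma\|u\|_1$ for all $u\in\mathbb R^L$.

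**Problem statement.** Let $q_1,\dots,q_T$ be arbitrary admissible targets. We observe $T$ independent batches, where batch $t$ consists of $b$ independent feature vectors from $q_t$. The minimax error for the average performance shift is

$$R(b,T)=\inf_{\hat\Delta}\ \sup_{q_1,\dots,q_T}\mathbb E\,\big|\hat\Delta-\bar\Delta\big|,\qquad \bar\Delta=\frac1T\sum_{t=1}^T\Delta(q_t).$$

A *random stream* draws the $q_t$ independently from one distribution on admissible targets. Throughout,

$$N=\binom dm,\qquad H=m\log\frac{ed}{m}\ge\log N,\qquad \rho_h(b,T)=\min\Big\{1,\ \frac hb+\frac h{\sqrt{b(h+\log T)}}\Big\}.$$

The letters $c$ and $C$ denote positive absolute constants that may change between uses.

## 3 Streams of SJS: Identifiable Shifts with an Unidentifiable Average

All proofs are given in Appendix B.

### 3.1 How large must the batches be?

**Theorem 1.** *There are absolute constants $C_0,c>0$ with the following property. For all $m\ge1$ and $d\ge C_0m$, there is a $\frac34$-separated pair $(p_s,f)$, with binary features, binary labels and source accuracy $0.9$, such that for every $M\ge2$:*

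*(a) $R(b,T)\ge c\,\rho_H(b,T)$ for all $b,T\ge1$.*

*(b) For every $b$, two random streams have the same law of unlabeled data, while their long-run average accuracies differ by at least $c\min\{1,H/b\}$.*

*(c) If $b\le cH$, one of these streams can be taken to consist of sparse covariate shifts with $\Delta(q_t)=0$, and the other to have $\Delta(q_t)\le-c$ for every $t$.*

For small $\varepsilon$, error $\varepsilon$ therefore requires batches of size $\Omega(H/\varepsilon)$, even on an infinite stream. Batches of size $O(H/\varepsilon)$ can suffice only if $T=\exp(\Omega(H/\varepsilon))$.

The construction uses a linear code to match the first $h\asymp H$ moments of a random covariate shift and a random joint shift. Randomizing the strength of the shift then matches the moments of orders $h+1,\dots,k$ as well. This second step reduces the accuracy gap only by a factor of order $h/k$.

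### 3.2 Which sources allow the errors to cancel?

Theorem 1 concerns a worst-case source. The next result classifies all separated sources. Consider the linear system, in an unknown function $g(x)$,

$$\mathbb E_s[g(x)\mid x_I,y]=\mathbb E_s[\ell\mid x_I,y]\qquad\text{for all } I \text{ with }|I|=m.\tag{3.1}$$

**Theorem 2.** *Fix a $\sigma$-separated pair $(p_s,f)$ and $M\ge2$.*

*(a) If (3.1) has a solution $g$, then $R(b,T)\le\|g\|_\infty/\sqrt{bT}$.*

*(b) Otherwise, with constants independent of $b$ and $T$,*

$$R(b,T)\asymp\frac1b+\frac1{\sqrt{b\log(eT)}}.$$

So either batches of size one permit consistent estimation as $T\to\infty$, or no fixed batch size does. The six-bit example cannot be in case (a), so it is in case (b).

That example also rules out vanishing regret for online adaptation with $b=1$. The two streams with weights $1\pm(y-x_i)$ have the same unlabeled law. Their label probabilities given $x$ average to $\eta(x)$. Any learner without labels therefore has expected accuracy at most $42/64$ on one of them. On each stream, one of the fixed models $\mathbb 1\{\sum_i x_i\ge3\}$ and $\mathbb 1\{\sum_i x_i\ge4\}$ has accuracy $47/64$.

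## 4 Performance Estimation on Streams of SJS

We now show that Theorem 1 is sharp. Our estimator computes one number per batch and averages the results. It has three components.

**Pairwise correction.** For any two candidate sets $I,J$, inverting the confusion matrices given $x_{I\cup J}$ yields an accuracy estimate that is unbiased under both candidates. A max–min rule combines these estimates. This suffices for short streams.

**Pilot density estimate.** For long streams, half of each batch is used to locate its feature distribution within a radius $r\asymp\sqrt{Mk/b}$, where $k\asymp\min\{b,\log T\}$.

**Polynomial bias correction.** Within that radius we approximate $\Delta$ by a polynomial of degree $k$, and estimate the polynomial from the other half of the batch. This reduces the bias but multiplies the variance by up to $e^{O(k)}$. Averaging over the batches absorbs the extra variance.

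**Theorem 3.** *Let $(p_s,f)$ be $\sigma$-separated and put $D=\lceil H\rceil+Lv^m+2$. For all $b,T\ge1$,*

$$R(b,T)\le\frac C\sigma\min\Big\{\sqrt{H/b},\ \sqrt M\,\rho_D(b,T)\Big\}.$$

Together with Theorem 1 and the trivial bound $R\le1$, this gives the minimax rate.

**Corollary 4.** *Fix $0<\sigma\le3/4$ and $M\ge2$. Let $v,L\ge2$ and $d\ge C_0m$. Suppose that $Lv^m=O(H)$ or that $\log T=O(H)$. Then the supremum of $R(b,T)$ over $\sigma$-separated pairs, with at most $v$ values per feature and at most $L$ labels, is of order $\rho_H(b,T)$.*

The table separates the effect of not knowing the shift set from that of letting it change. The weights may change in every batch in all three rows. The first two rows follow from Lemma 7.

| Shift sets | Worst-case error, for fixed $\sigma$ and $M$ |
|---|---|
| Known, changing | $O(1/\sqrt{bT})$ |
| Unknown, fixed | $O(\sqrt{H/(bT)})$ |
| Unknown, changing | $\Theta(\rho_H(b,T))$, under the conditions of Corollary 4 |

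## 5 Conclusion

Identifiability of each sparse joint shift does not make the average accuracy of a stream identifiable. Under the conditions of Corollary 4 with $Lv^m=O(H)$, and for $b\ge H$, the optimal worst-case error is of order $\sqrt{H/b}$ for one batch and $H/b$ for infinitely many. We have also determined the rate at every stream length in between. It remains open whether the term $Lv^m$ in Theorem 3 is necessary when it is much larger than $H$.

## References

[1] L. Chen, M. Zaharia and J. Zou. Estimating and explaining model performance when both covariates and labels shift. *NeurIPS*, 2022. arXiv:2209.08436.

[2] D. Tasche. Sparse joint shift in multinomial classification. arXiv:2303.16971, 2023.

[3] S. I. Amoukou, E. Albini, T. Bewley, S. Mishra and M. Veloso. Entropic projection alignment: Estimating, explaining, and improving model performance under distribution shift. arXiv:2605.31250, 2026.

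[4] Z. Lipton, Y.-X. Wang and A. Smola. Detecting and correcting for label shift with black box predictors. *ICML*, 2018.

[5] R. Wu, C. Guo, Y. Su and K. Q. Weinberger. Online adaptation to label distribution shift. *NeurIPS*, 2021.

[6] Y. Bai, Y.-J. Zhang, P. Zhao, M. Sugiyama and Z.-H. Zhou. Adapting to online label shift with provable guarantees. *NeurIPS*, 2022.

[7] T. T. Cai and M. G. Low. Minimax estimation of linear functionals over nonconvex parameter spaces. *Annals of Statistics*, 2004.

[8] A. Juditsky and A. Nemirovski. Near-optimal recovery of linear and N-convex functions on unions of convex sets. arXiv:1804.00355, 2018.

[9] K. Tian, W. Kong and G. Valiant. Learning populations of parameters. *NeurIPS*, 2017.

[10] R. K. Vinayak, W. Kong, G. Valiant and S. M. Kakade. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019.

[11] C. Musco, C. Musco, L. Rosenblatt and A. V. Singh. Sharper bounds for Chebyshev moment matching, with applications. *COLT*, 2025.

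[12] O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.

[13] Y. Han, J. Jiao and T. Weissman. Local moment matching: A unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance. *COLT*, 2018.

[14] D. J. Newman and H. S. Shapiro. Jackson's theorem in higher dimensions. In *On Approximation Theory*, Birkhäuser, 1964.

[15] J. Naor and M. Naor. Small-bias probability spaces: Efficient constructions and applications. *SIAM Journal on Computing*, 1993.

[16] S. Sachdeva and N. K. Vishnoi. Faster algorithms via approximation theory. *Foundations and Trends in Theoretical Computer Science*, 2014.

## A Limitation Discussion

The upper bound assumes that the source and the horizon $T$ are known, and we make no claim about its running time. The constants in Theorem 1 are far from practical, and its source is supported on a proper subset of the cube. Theorem 2 shows that the slow dependence on $b$ and $T$ already occurs with six uniform features.

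## B Missing Proofs

### B.1 Proof of Theorem 1

We first reduce the lower bound to a moment matching condition, and then build a source that satisfies it.

A *direction* is a function $\psi(x_I,y)$ with $|I|=m$, $|\psi|\le1$ and $\mathbb E_s\psi=0$. Write $\bar\psi(x)=\mathbb E_s[\psi\mid x]$ and $\Delta_\psi=\mathbb E_s[\psi\ell]$. For $|u|\le1$, the target $(1+u\psi)p_s$ is admissible. Its feature density ratio is $1+u\bar\psi$, and its performance shift is $u\Delta_\psi$.

**Lemma 5.** *Let $h\ge1$ be an integer. Let $\pi_0,\pi_1$ be finitely supported distributions on directions such that*

$$\mathbb E_{\pi_0}\bar\psi^{\otimes j}=\mathbb E_{\pi_1}\bar\psi^{\otimes j}\quad(j\le h),\qquad \gamma:=\mathbb E_{\pi_1}\Delta_\psi-\mathbb E_{\pi_0}\Delta_\psi>0.$$

*Then $R(b,T)\ge c_\gamma\rho_h(b,T)$, where $c_\gamma>0$ depends only on $\gamma$. Moreover, for every $b$, two random streams have the same unlabeled law and long-run accuracies differing by at least $c\gamma\min\{1,h/b\}$.*

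*Proof.* Put $h'=\min\{h,b\}$ and fix an integer $k$ with $h'\le k\le b$.

*Step 1: a signed measure on shift strengths.* Let $E(u)=u+\sum_{h'<j\le k}E_ju^j$ be a real polynomial, and let $\epsilon=\max_{[-1,1]}|E|$. Bernstein's growth inequality gives, for complex $z$,

$$|E(z)|\le\epsilon\big(|z|+\sqrt{1+|z|^2}\big)^k\le\epsilon e^{k|z|}.$$

Cauchy's estimate on $|z|=h'/k$ yields $|E_j|\le\epsilon e^{h'}(k/h')^j$. Evaluating $E$ at $u_0=h'/(2ek)$, we get

$$u_0\le\epsilon+\epsilon e^{h'}\sum_{j>h'}(2e)^{-j}\le2\epsilon .$$

Thus $u$ has uniform distance at least $h'/(4ek)$ from the span of $u^{h'+1},\dots,u^k$. By the Hahn–Banach theorem, there is a signed measure $\beta$ on $[-1,1]$, of total variation 1, with

$$\int u^j\,d\beta=0\quad(h'<j\le k),\qquad\int u\,d\beta\ge\frac{h'}{4ek}.$$

*Step 2: two priors.* Draw $u\sim|\beta|$. Under $\mu_1$, draw $\psi$ from $\pi_1$ where $\beta$ is positive and from $\pi_0$ where it is negative. Under $\mu_0$, do the reverse. Then $\mu_1-\mu_0=(\pi_1-\pi_0)\otimes\beta$. Use the target $(1+\alpha u\psi)p_s$, where $\alpha=\sqrt{k/(4eb)}$. The mean performance shifts under the two priors differ by at least $\alpha\gamma h'/(4ek)$.

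Relative to the source, the density of one batch is

$$\sum_{S\subset[b]}(\alpha u)^{|S|}\prod_{i\in S}\bar\psi(x^{(i)}).\tag{B.1}$$

Integrate against $\mu_1-\mu_0$. Terms with $|S|\le h'$ vanish by hypothesis, and terms with $h'<|S|\le k$ vanish by Step 1. The remaining terms are orthogonal, because $\mathbb E_s\bar\psi=0$, and each has $L^2$ norm at most $2\alpha^{|S|}$. The total variation distance between the two batch laws is therefore at most

$$\Big(\sum_{j>k}\binom bj\alpha^{2j}\Big)^{1/2}\le\Big(\sum_{j>k}4^{-j}\Big)^{1/2}\le2^{-k}.$$

It is zero when $k=b$. That choice and the law of large numbers prove the last assertion.

*Step 3: the error bound.* Draw the $T$ targets independently from $\mu_0$ or from $\mu_1$. Since $|\bar\Delta|\le\alpha$, we may clip any estimator to $[-\alpha,\alpha]$. Comparing its means under the two priors gives

$$2R(b,T)\ge\frac{\alpha\gamma h'}{4ek}-2\alpha T2^{-k}\,\mathbb 1\{k<b\}.$$

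Take $k=\min\{b,\ h+\lceil2\log_2(100T/\gamma)\rceil\}$. As $k\le2\cdot2^{k/2}$, the second term is at most half the first. Hence $R(b,T)\ge c\gamma h'/\sqrt{bk}\ge c_\gamma\rho_h(b,T)$. ∎

Set $C_0=2^{1200}$, $B=\lfloor d/m\rfloor$, $r=\lfloor\frac m4\log_2B\rfloor$, $n=2^{68}r$ and $h=\lfloor r/100\rfloor-1$. For $d\ge C_0m$ we have $r\ge300$, $h\ge2$ and $h\ge cH$.

**Lemma 6.** *There are vectors $\nu_*,\nu_1,\dots,\nu_n$ and $a_1,a_1',\dots,a_d,a_d'$ in $\mathbb F_2^r$ such that:*

1. *Any $h+1$ of $\nu_*,\nu_1,\dots,\nu_n$ are linearly independent.*
2. *$\big|\frac1n\sum_j(-1)^{\langle\tau,\nu_j\rangle}\big|\le2^{-33}$ for every nonzero $\tau\in\mathbb F_2^r$.*
3. *For each $\tau\in\mathbb F_2^r$, some set $I_\tau$ of size $m$ satisfies $\sum_{i\in I_\tau}(a_i,a_i')=(0,\tau)$.*
4. *For each $K$ with $|K|\le2m$, the vectors $(a_i)_{i\in K}$ have rank greater than $|K|-24$.*

*Proof.* Choose all vectors independently and uniformly. We bound the four failure probabilities.

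For (1), there are at most $(e(n+1)/(h+1))^{h+1}\le2^{0.79r}$ nonempty subsets of size at most $h+1$. Each sums to zero with probability $2^{-r}$.

For (2), Hoeffding's inequality and a union bound give $2^{r+1}e^{-2r}$.

For (3), the sums over distinct $m$-sets are pairwise independent and uniform on $\mathbb F_2^{2r}$. There are at least $B^m\ge2^{4r}$ such sets. By Chebyshev's inequality, a given $(0,\tau)$ is missed with probability at most $2^{-2r}$. The union over $\tau$ gives $2^{-r}$.

For (4), it suffices to consider $|K|=2m$. Failure means that some 24 of these vectors lie in the span of the others. Since $r-2m\ge\frac m8\log_2B$, the failure probability is at most

$$\binom d{2m}2^{2m}\,2^{-24(r-2m)}\le(2eB)^{2m}B^{-3m}.$$

The four bounds sum to less than one. ∎

**The source.** Let $z$ be a uniform bit and let $\omega$ be uniform on $\mathbb F_2^r$. Let $\nu=0$ with probability $2^{-32}$, and otherwise let $\nu$ be uniform on $\{\nu_1,\dots,\nu_n\}$. Take these three variables independent. Over $\mathbb F_2$, define

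$$\zeta=z\nu_*+\nu,\qquad x_i=\langle a_i,\omega\rangle+\langle a_i',\zeta\rangle .$$

Let $y$ equal $z$, flipped independently with probability $0.1$.

By (3), $\sum_{i\in I_\tau}x_i=\langle\tau,\zeta\rangle$, so $x$ determines $\zeta$. By (1) and $h\ge2$, $\zeta$ determines $(z,\nu)$. We may thus set $f(x)=z$ on the support. This model has accuracy $0.9$.

**Separation.** Fix $K$ with $|K|\le2m$. Given $\zeta$, the vector $x_K$ is uniform on a coset of a fixed subspace, whose codimension is below 24 by (4). So $x_K$ carries information about $z$ only through $\Lambda\zeta$, for a linear map $\Lambda$ of rank below 24.

By (2), every nontrivial character of $\nu$ has mean at most $2^{-31}$ in absolute value. Apply Fourier inversion. For either value of $z$, each point in the image of $\Lambda$ has conditional probability within a factor $1\pm2^{-7}$ of uniform. Hence $p_s(z=1\mid x_K)\in\frac12[1-2^{-7},1+2^{-7}]$.

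By Bayes' rule, both diagonal entries of the confusion matrix are at least $0.9(1-2^{-7})>0.89$. Therefore $\|\mathbf Cu\|_1\ge(0.89-0.11)\|u\|_1$, and the pair is $\frac34$-separated.

**The directions.** Write $Y=(-1)^y$, $Z=(-1)^z$, $\xi_\tau=(-1)^{\langle\tau,\nu\rangle}$ and $\chi_\tau=(-1)^{\langle\tau,\zeta\rangle}$. Note that $\chi_\tau$ is a function of $x_{I_\tau}$. Define the directions

$$\psi_\tau=\begin{cases}0.4\,\chi_\tau-0.4\,\mathbb E_s\xi_\tau,&\langle\tau,\nu_*\rangle=0,\\[2pt] 0.5\,\chi_\tau Y-0.4\,\mathbb E_s\xi_\tau,&\langle\tau,\nu_*\rangle=1.\end{cases}$$

We have $\chi_\tau=\xi_\tau$ in the first case and $\chi_\tau=Z\xi_\tau$ in the second. The variable $YZ$ is independent of $x$ and has mean $0.8$. So in both cases

$$\bar\psi_\tau=0.4\,(\xi_\tau-\mathbb E_s\xi_\tau).$$

Since $\ell=(1+YZ)/2$, the first case has $\Delta_{\psi_\tau}=0$. The second has

$$\Delta_{\psi_\tau}=\tfrac12(0.5-0.32)\,\mathbb E_s\xi_\tau\ge0.09\cdot2^{-33},$$

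because (2) gives $\mathbb E_s\xi_\tau\ge2^{-32}-2^{-33}$.

For $i\in\{0,1\}$, let $\pi_i$ be the law of $\psi_\tau$ when $\tau$ is uniform subject to $\langle\tau,\nu_*\rangle=i$. By (1), the signs $(-1)^{\langle\tau,\nu_1\rangle},\dots,(-1)^{\langle\tau,\nu_n\rangle}$ are $h$-wise independent and uniform under both choices. Each entry of $\bar\psi_\tau^{\otimes j}$ is a polynomial of degree at most $j$ in these signs. So Lemma 5 applies, with $h\ge cH$ and $\gamma=0.09\cdot2^{-32}$. This proves (a) and (b).

For (c), use the targets $(1-\psi)p_s$ with $\psi\sim\pi_0$ or $\psi\sim\pi_1$. By (B.1), the batch laws coincide when $b\le h$. Under $\pi_0$ the weights do not depend on $y$, and the performance shifts were computed above. ∎

### B.2 Proof of Theorem 2

If $g$ solves (3.1), then $\mathbb E_qg=\mathbb E_q\ell$ for every admissible $q$. Averaging $g-\mathbb E_s\ell$ over all $bT$ points proves (a).

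Suppose (3.1) has no solution. Let $\mathcal W$ be the span of all functions of $(x_I,y)$ with $|I|=m$. If $\mathbb E_s[\psi\mid x]=0$ implied $\mathbb E_s[\psi\ell]=0$ on $\mathcal W$, then $\mathbb E_s[\psi\ell]$ would be a linear functional of $\mathbb E_s[\psi\mid x]$. It would then equal $\mathbb E_s[\psi g(x)]$ for some $g$, and this $g$ would solve (3.1).

Hence some $\psi=\sum_I\psi_I(x_I,y)$ has $\mathbb E_s[\psi\mid x]=0$ and $\mathbb E_s[\psi\ell]>0$. The means of the $\psi_I$ sum to zero, so centering them leaves $\psi$ unchanged. After a common rescaling they are directions. Apply Lemma 5 with $h=1$, with $\pi_1$ uniform on the $\psi_I$, and with $\pi_0$ the point mass at zero. This gives the lower bound in (b). The upper bound follows from Theorem 3, proved below, since $\rho_D\le D\rho_1$. ∎

### B.3 Proof of Theorem 3

We analyze the pairwise correction, prove the approximation lemma, and then assemble the estimator.

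**Lemma 7.** *For all $m$-sets $I,J$ there is a function $g_{IJ}=g_{JI}$ of $x$, with $|g_{IJ}|\le1/\sigma$, such that $\mathbb E_qg_{IJ}=\mathbb E_q\ell$ for every admissible $q$ with shift set $I$ or $J$. Given $n$ independent points from admissible targets sharing one unknown shift set, their average accuracy can be estimated with expected error at most $2\sigma^{-1}\sqrt{H/n}$.*

*Proof.* For each value of $x_{I\cup J}$, solve $\mathbf C^\top g=(\mathbf C_{y,y})_y$, and let $g_{IJ}(x)$ be the entry of $g$ indexed by $f(x)$. Separation gives $\|(\mathbf C^\top)^{-1}\|_{\infty\to\infty}\le1/\sigma$. By construction, $g_{IJ}$ and $\ell$ have the same source mean given $(x_{I\cup J},y)$. This proves the first claim.

Let $\hat g_{IJ}$ be the sample mean of $g_{IJ}$, and output $\max_I\min_J\hat g_{IJ}$. If $I^*$ is the true set, symmetry places the output between $\min_J\hat g_{I^*J}$ and $\max_J\hat g_{I^*J}$. These $N$ estimates are unbiased. Hoeffding's maximal inequality bounds the expected error by $\sigma^{-1}\sqrt{2\log(2N)/n}$. ∎

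Applying Lemma 7 to each batch and averaging proves the first bound in Theorem 3.

**Lemma 8.** *Fix $\lambda>0$. For every integer $D\ge1$ and every $0<\epsilon\le1$, there is a polynomial $p$ of degree $O_\lambda(D/\epsilon)$ such that*

$$|p(u)|\le2\quad\text{and}\quad u^{2D}\,|p(u)-e^{-Du}|\le\lambda^D\qquad\text{for }0\le u\le76/\epsilon^2 .$$

*Proof.* We use [16, Theorem 4.1]: for $A>0$ and $0<\delta\le1$, the function $e^{-u}$ can be approximated within $\delta$ on $[0,A]$ by a polynomial of degree $O(\sqrt{\max\{A,\log(1/\delta)\}\log(1/\delta)})$. Let $J$ be a large integer. We obtain $p_1$, of degree $O_J(D/\epsilon)$, with $|p_1(u)-e^{-Du}|\le e^{-JD}$ on our interval.

Let $n=\lceil\sqrt{76}/\epsilon\rceil$, and write $u=Jn^2\sin^2\vartheta$ with $\vartheta\in[0,\pi/2]$. The Fejér kernel $\varpi(u)=(\sin n\vartheta/(n\sin\vartheta))^2$ is a polynomial in $u$ of degree $n-1$. It satisfies $0\le\varpi\le\min\{1,J/u\}$. For $u\le J/4$ we have $n\vartheta\le\pi/4$, so $\varpi\ge3/4$.

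Define the polynomial $\chi(u)=\Pr[\mathrm{Bin}(2JD,\varpi(u))\ge2D]$. Union bounds over sets of trials, with $\binom{2JD}{2D}\le(eJ)^{2D}$, give

$$\chi(u)\le(eJ^2/u)^{2D},\qquad 1-\chi(u)\le(4eJ\,4^{-J})^{2D}\quad\text{if }u\le J/4 .$$

Put $p=p_1\chi$. Then $|p|\le2$ and $|p-e^{-Du}|\le e^{-JD}\chi+(1-\chi)e^{-Du}$. Multiply by $u^{2D}$. The first term becomes at most $(e^{2-J}J^4)^D$. Since $u^2e^{-u}\le1$, the second becomes at most

$$\max\Big\{(4eJ\,4^{-J})^2,\ \sup_{u>J/4}u^2e^{-u}\Big\}^D.$$

Both bases are below $\lambda/2$ once $J$ is large in terms of $\lambda$. ∎

Below, $|\cdot|$ is the norm of a finite-dimensional Euclidean space, and $\|\cdot\|_F$ is the induced norm on tensors. We will twice use the following count. Let $\mathcal N$ be an $\epsilon$-separated subset of a union of $N$ subspaces of dimension at most $\kappa$, and let $D\ge\kappa+1+\log N$. By volume, a ball of radius $t\epsilon$ contains at most $N(2t+1)^\kappa$ points of $\mathcal N$. Summing over shells gives, for every $\theta$,

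$$\sum_{a\in\mathcal N}\big(1+|\theta-a|/\epsilon\big)^{-2D}\le N3^\kappa\sum_{j\ge1}j^{-2}\le3^D.\tag{B.2}$$

**Lemma 9.** *Let $\mathcal A$ be a subset of the unit ball that contains $0$ and lies in a union of $N$ subspaces of dimension at most $\kappa$. Let $F:\mathcal A\to\mathbb R$ be 1-Lipschitz, with $F(0)=0$. For all integers $k\ge D\ge\kappa+1+\log N$, there are tensors $A_0,\dots,A_k$ such that*

$$\sum_j\|A_j\|_F\le e^{2k},\qquad\sup_{\theta\in\mathcal A}\Big|F(\theta)-\sum_j\langle A_j,\theta^{\otimes j}\rangle\Big|\le\frac{CD}k.$$

*Proof.* We may assume $\mathcal A\ne\{0\}$. Consider polynomials written as $\sum_{l,i}|\theta|^{2l}\langle B_{l,i},\theta^{\otimes i}\rangle$. The *size* of such an expression is $\sum\|B_{l,i}\|_F$. Size is subadditive and submultiplicative. Call a polynomial *$k$-simple* if it has such an expression with all $2l+i\le k$ and size at most $e^k$.

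In Steps 1–3 we construct, for each $0<\epsilon\le1$, two $O(D/\epsilon)$-simple polynomials $S$ and $U$ with

$$|S-1|\le\tfrac14\quad\text{and}\quad|U-FS|\le C\epsilon\qquad\text{on }\mathcal A.\tag{B.3}$$

*Step 1: a Gaussian partition of unity.* Define the seminorm

$$\|\xi\|_*=\sup_{\theta\ne\theta'\in\mathcal A}\frac{|\langle\xi,\theta-\theta'\rangle|}{|\theta-\theta'|}.$$

It is at most $|\xi|$, with equality on $\mathcal A-\mathcal A$. It is also at most the longest projection of $\xi$ onto one of $N^2$ subspaces of dimension at most $2\kappa$. For standard Gaussian $\xi$, Gaussian concentration therefore gives $\mathbb E\|\xi\|_*\le4\sqrt D$ and $\Pr[\|\xi\|_*>6\sqrt D]\le N^2e^{-8D}\le1/8$.

Let $\delta=\epsilon/\sqrt D$, and let $\mathcal N$ be a maximal $\epsilon$-separated subset of $\mathcal A$. Partition the union of the sets $\{z:\|z-a\|_*\le7\epsilon\}$, $a\in\mathcal N$, into measurable pieces $W_a$, each contained in the corresponding set. For $\theta\in\mathcal A$, let $s_a(\theta)=\Pr[\theta+\delta\xi\in W_a]$. Then

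$$\tfrac78\le\sum_as_a(\theta)\le1,\qquad\sum_a|\theta-a|\,s_a(\theta)\le7\epsilon+\delta\,\mathbb E\|\xi\|_*\le11\epsilon.\tag{B.4}$$

The first bound holds because some net point is within $\epsilon$ of $\theta$. The second uses $|\theta-a|=\|\theta-a\|_*$.

Let $\mathbb 1_a=\mathbb 1\{a+\delta\xi\in W_a\}$. Shifting the Gaussian mean gives

$$s_a(\theta)=e^{60D}\,\mathbb E\big[\mathbb 1_a\,e^{-DQ_a}\big],\qquad Q_a=60+\frac{|\theta-a|^2}{2\epsilon^2}-\frac{\langle\xi,\theta-a\rangle}{\epsilon\sqrt D}.$$

Put $t_a=|\theta-a|/\epsilon\le2/\epsilon$. When $\mathbb 1_a=1$ we have $\|\xi\|_*\le7\sqrt D$, and so

$$\tfrac14(1+t_a)^2\le60+\tfrac12t_a^2-7t_a\le Q_a\le76/\epsilon^2.$$

*Step 2: replacing the exponential.* Take $p$ from Lemma 8 with $\lambda=e^{-60}/384$. Set

$$\tilde s_a(\theta)=e^{60D}\,\mathbb E[\mathbb 1_a\,p(Q_a)],\qquad S=\sum_a\tilde s_a,\qquad U=\sum_aF(a)\,\tilde s_a .$$

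These are polynomials in $\theta$ of degree $O(D/\epsilon)$. On $\mathcal A$ we have $|\tilde s_a-s_a|\le24^{-D}(1+t_a)^{-4D}$. By (B.2), $\sum_a(1+t_a)|\tilde s_a-s_a|\le1/8$. Combining this with (B.4) and $|F(a)-F(\theta)|\le\epsilon t_a$ proves (B.3).

*Step 3: the sizes.* Write $p(u)=\sum_jp_j(\epsilon^2u)^j$. As a polynomial in $\epsilon^2u$, it is bounded by 2 on $[0,1]$. Bernstein's inequality and Cauchy's estimate give $\sum_j|p_j|\le e^{O(D/\epsilon)}$. Next,

$$\epsilon^2Q_a=\big(60\epsilon^2+\tfrac12|\theta-a|^2\big)+\delta\langle\xi,a\rangle-\delta\langle\xi,\theta\rangle .$$

The first term has size at most 62. The second does not involve $\theta$, and is at most 7 in absolute value when $\mathbb 1_a=1$, since $0\in\mathcal A$. After expanding the powers of this sum, it remains to bound the size of $\delta^i\,\mathbb E[G(\xi)\langle\xi,\theta\rangle^i]$, for $|G|\le1$ and $i=O(D/\epsilon)$.

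Define the symmetric Hermite tensors by $e^{\langle\xi,\theta\rangle-|\theta|^2/2}=\sum_j\langle\mathrm{He}_j(\xi),\theta^{\otimes j}\rangle/j!$. They satisfy $\mathbb E\langle\mathrm{He}_j,A\rangle^2\le j!\,\|A\|_F^2$, so $\|\mathbb E[G\,\mathrm{He}_j]\|_F\le\sqrt{j!}$. The generating function also gives

$$\langle\xi,\theta\rangle^i=\sum_l\binom i{2l}(2l-1)!!\;|\theta|^{2l}\,\big\langle\mathrm{He}_{i-2l}(\xi),\theta^{\otimes(i-2l)}\big\rangle .$$

The size in question is thus at most $(2\delta\sqrt i)^i\le C^i$, because $\delta^2i=O(\epsilon)$. Finally, $|\mathcal N|\le N(3/\epsilon)^\kappa\le e^{O(D/\epsilon)}$ and $|F|\le1$. So $S$ and $U$ are $O(D/\epsilon)$-simple.

*Step 4: combining scales.* Let $S_l,U_l$ correspond to $\epsilon=2^{-l}$. Set $P_0=0$ and $P_l=U_l+(1-S_l)P_{l-1}$. Then

$$P_l-F=(U_l-FS_l)+(1-S_l)(P_{l-1}-F).$$

By induction and (B.3), $|P_l-F|=O(2^{-l})$ on $\mathcal A$. Degrees and logarithms of sizes add up geometrically, so $P_l$ is $C'D2^l$-simple for an absolute constant $C'$. Take the largest $l$ with $C'D2^l\le k$, or $l=0$ if there is none. This gives a $k$-simple polynomial with error $O(D/k)$.

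*Step 5: removing the radial factors.* For $l\le k$, the span of $\{\theta^{\otimes l}:\theta\in\mathcal A\}$ has dimension at most $N2^{\kappa+l}\le e^{2k}$. View the orthogonal projection $\Pi_l$ onto this span as a tensor of order $2l$. Then $\|\Pi_l\|_F\le e^k$, and $|\theta|^{2l}=\langle\Pi_l,\theta^{\otimes2l}\rangle$ on $\mathcal A$. Substituting this identity gives the required tensors. ∎

We can now prove the second bound in Theorem 3. Work in $L^2(p_s(x))$, and let $\Phi$ be the set of feature density ratios $\phi=q(x)/p_s(x)$ of admissible targets. Each satisfies $0\le\phi\le M$. The set $\Phi$ lies in $N$ subspaces of dimension at most $Lv^m$, one for each shift set. By Lemma 7,

$$|\Delta(q)-\Delta(q')|=|\langle g_{IJ},\phi-\phi'\rangle|\le|\phi-\phi'|/\sigma .$$

So $\Delta$ is a $1/\sigma$-Lipschitz function on $\Phi$.

Let $k=\min\{\lfloor b/4\rfloor,\lfloor(\log T)/18\rfloor\}$. If $k<D$, then $b<4D$ or $\log T<18D$. In these cases the claim follows from $R\le1$ and the first bound of the theorem. Assume now that $k\ge D$, and put $r=200\sqrt{Mk/b}$. Consider one batch, with density ratio $\phi$.

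**The pilot.** Let $\mathcal N$ be a maximal $(r/8)$-separated subset of $\Phi$. Using the first $n=\lceil b/2\rceil$ points, let $\hat\phi$ minimize $|a|^2-\frac2n\sum_ia(x^{(i)})$ over $a\in\mathcal N$. Fix $a_0\in\mathcal N$ within $r/8$ of $\phi$.

Consider $a\in\mathcal N$ with $u=|a-a_0|\ge r/2$. Then $|a-\phi|^2-|a_0-\phi|^2\ge u^2/2$. For $a$ to be selected, the sample mean of $a-a_0$ must exceed its expectation by at least $u^2/4$. This function has variance at most $Mu^2$ and deviates from its mean by at most $2M$. Bernstein's concentration inequality gives, with $t=8u/r\ge4$,

$$\Pr[\hat\phi=a]\le e^{-bu^2/(76M)}\le e^{-8kt^2}\le e^{-64k}(1+t)^{-2D-2}.$$

Put $\theta=(\phi-\hat\phi)/r$. If $|\theta|>1$, then $\hat\phi$ is such a point $a$, and $|\theta|\le1+t$. Hence (B.2) gives

$$\mathbb E\big[|\theta|^2\,\mathbb 1\{|\theta|>1\}\big]\le e^{-64k}3^D\le e^{-60k}.\tag{B.5}$$

**The correction.** Condition on $\hat\phi$. Let $\mathcal A$ be the intersection of $(\Phi-\hat\phi)/r$ with the unit ball. Apply Lemma 9, with $\kappa=Lv^m+1$, to

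$$F(\theta')=\frac\sigma r\big(\Delta(\hat\phi+r\theta')-\Delta(\hat\phi)\big).$$

Split the remaining points into $k$ groups, each of size at least $b/(4k)$. Let $\tilde\phi_i$ be the empirical mass function of group $i$ divided by $p_s(x)$. Define

$$\theta_i=\frac{\tilde\phi_i-\hat\phi}r,\qquad V=\sum_{j\le k}\langle A_j,\theta_1\otimes\dots\otimes\theta_j\rangle .$$

The $\theta_i$ are independent with mean $\theta$. For every $g$, we have $\mathrm{Var}\langle g,\theta_i\rangle\le4kM|g|^2/(br^2)\le|g|^2$.

Suppose $|\theta|\le1$. Then the second moment operator of each $\theta_i$ has norm at most 2. By independence and Lemma 9,

$$|\mathbb EV-F(\theta)|\le CD/k,\qquad(\mathbb EV^2)^{1/2}\le2^{k/2}e^{2k}\le e^{3k}.$$

Let $\tilde V$ be $V$ clipped to $[-e^{7k},e^{7k}]$. When $|\theta|\le1$, clipping changes the mean by at most $e^{-k}$. The estimate for this batch is

$$\hat\Delta_{\rm batch}=\Delta(\hat\phi)+(r/\sigma)\tilde V.$$

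**Averaging.** We always have $|\hat\Delta_{\rm batch}-\Delta(\phi)|\le(r/\sigma)(|\theta|+e^{7k})$. Together with (B.5), this shows that the unconditional bias is at most $CrD/(\sigma k)$, and the root mean square error is at most $(r/\sigma)e^{8k}$.

The batches are independent and $T\ge e^{18k}$. The average of the $T$ batch estimates therefore has expected error at most

$$\frac r\sigma\Big(\frac{CD}k+\frac{e^{8k}}{\sqrt T}\Big)\le\frac{C\sqrt M}\sigma\cdot\frac D{\sqrt{bk}}.$$

Since $k\ge D$, we have $k\ge c\min\{b,\,D+\log T\}$. Combined with $R\le1$, this gives $R(b,T)\le C\sigma^{-1}\sqrt M\,\rho_D(b,T)$. ∎
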